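# Scheduled Gradient Adjustment for Spectral Bias Beyond the Kernel Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit neural representations (INRs) learn high frequencies slowly. Inductive gradient adjustment (IGA) counters this spectral bias by recomputing a sampled empirical Neural Tangent Kernel (eNTK) at every step and balancing its leading eigenvalues. Its existing theory covers the kernel regime, where the eNTK barely moves. We analyze IGA in the feature-learning regime, for two-layer ReLU networks on the sphere, and find that each recomputation of the kernel loses one derivative. As a result, balancing too many eigenvalues too early can make the loss arbitrarily large within a few steps, however small the learning rate. We then show that limiting the balanced range acts as the smoothing step of a Nash–Moser iteration. With a growing range, IGA fits every smooth even signal, up to a fixed output bias, to accuracy $\epsilon$ in $O(\log\log(1/\epsilon))$ steps. The signal need not be close to the initial output, and the width and the sample size are polynomial in $1/\epsilon$.

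## 1. Introduction

An implicit neural representation stores a signal as a network that maps coordinates to values. INRs are widely used for images, shapes and radiance fields. Their accuracy is limited by spectral bias: gradient descent fits low frequencies long before high ones (Rahaman et al., 2019).

One remedy changes the architecture (Tancik et al., 2020; Sitzmann et al., 2020). Another changes the training dynamics. Geifman et al. (2024) multiply the residual by a matrix that evens out the spectrum of the Neural Tangent Kernel (NTK). Shi et al. (2025) make this practical with IGA, which builds the matrix from the current eNTK on a small sample.

Shi et al. ask whether eNTK-based adjustment acts like NTK-based adjustment and stays effective in general settings. They answer this for wide networks whose kernel stays essentially fixed. The purpose of recomputing the kernel, however, is to follow features that move. For that regime, Jiang et al. (2026) describe convergence as largely open and observe that such preconditioners lose their effectiveness. There is also no theory for the main hyperparameter of IGA, the number of balanced eigenvalues.

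In this paper we address both questions for two-layer ReLU networks in the mean-field scaling. Our contributions are the following.

- We prove that IGA with a growing balanced range converges globally, in $O(\log\log(1/\epsilon))$ steps, at finite width and with finite data. A bounded range needs polynomially many steps.
- We prove that eNTK-based and NTK-based adjustment are not equivalent outside the kernel regime. Under aggressive balancing the first can blow up on signals for which the second stays accurate.
- We trace both results to a loss of one derivative per step. It yields a sufficient stability rule linking the learning rate, the balanced range and the size of the residual.

## 2. Related Work

**Implicit neural representations.** Training-side methods for INRs include Fourier reparameterization (Shi et al., 2024) and IGA. Hidekel and Raviv (2026) replace the eigendecomposition in IGA by measured Fourier rates. They report that tracking the evolving kernel matters in practice.

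**Spectral bias.** In the kernel regime, each eigendirection of the NTK is learned at a rate proportional to its eigenvalue (Jacot et al., 2018; Basri et al., 2019). Balancing the whole eNTK spectrum is the Gauss–Newton method, which converges quickly in that regime (Zhang et al., 2019; Cai et al., 2019).

**Feature learning.** Arbel et al. (2023) show that the mean-field Gauss–Newton flow converges if it does not blow up. They exclude blow-up when the output layer starts nearly optimal. The closest rate is due to Chizat et al. (2026, Theorem 1.7), who study vanilla gradient flow on our model and the same type of signals. Their guarantee is local and polynomial, with infinite width and data. For IGA we obtain a global, doubly exponential guarantee with finite width, finite data and discrete steps.

**Origins of the techniques.** The description of a network by a density on the sphere follows Chizat and Bach (2018). The continuous-time limit of our infinite-width iteration is a form of unbalanced Sobolev descent (Mroueh and Rigotti, 2020). Without damping it follows the straight path of densities of Moser (1965). Overcoming a derivative loss by regularized Newton steps and interpolation is the method of Nash (1956) and Moser (1966), and Jerome (1985) connected it with numerical regularization. Damping proportional to the residual is classical for the Levenberg–Marquardt method (Fan and Yuan, 2005).

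## 3. Method

We first rewrite eNTK-based adjustment as an iteration on the density of neurons. We then give the schedule and state our results.

### 3.1. Connecting gradient adjustment with the neuron density

Let $\mathbb S\subset\mathbb R^{d+1}$ be the unit sphere with its uniform probability measure. Write $\|\cdot\|_j$ for the Sobolev norm of order $j$, so that $\|\cdot\|_0$ is the $L^2$ norm. We train both layers of

$$f(x;\Theta)=\frac1m\sum_{l=1}^m\psi(\theta_l;x),\qquad \psi(\theta;x)=a\,(w^\top x)_+,\qquad\theta=(a,w).$$

The initial weights are $\theta_l=(1,z_l)$, with $z_l$ independent and uniform on $\mathbb S$.

Define $R\nu(x)=\int (z^\top x)_+\nu(z)\,dz$. This operator is a bijection on smooth even functions, where we set $D=R^{-2}$. With $s=48d+161$ and $\Lambda\ge1$, our signals are

$$\mathcal F_\Lambda=\{y=R\nu:\ \nu\text{ smooth and even},\ \nu\ge1/\Lambda,\ \|\nu\|_s\le\Lambda\}.$$

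Every smooth even signal lies in some $\mathcal F_\Lambda$ after a constant is added. Adding that constant amounts to giving the network a fixed output bias.

With infinite width and data, the weights form a map $\bar\theta_t(z)$, starting from $\bar\theta_0(z)=(1,z)$. The output and the eNTK are

$$\bar f_t(x)=\int\psi(\bar\theta_t(z);x)\,dz,\qquad \bar K_t(x,x')=\int\nabla_\theta\psi(\bar\theta_t(z);x)^\top\nabla_\theta\psi(\bar\theta_t(z);x')\,dz.$$

In particular, $\bar K_0$ is the NTK. The *ideal iteration* with learning rate $\eta_t$ and damping $\mu_t$ is

$$\bar\theta_{t+1}=\bar\theta_t-\eta_t\int\nabla_\theta\psi(\bar\theta_t;x)\,\bar c_t(x)\,dx,\qquad \bar c_t=(\bar K_t+\mu_t)^{-1}(\bar f_t-y).\tag{1}$$

Call $\bar\theta=(a,w)$ *regular* if it is smooth, $a>0$ is even, $w\ne0$ is odd, and $z\mapsto w/|w|$ is a diffeomorphism. Let $\rho$ be the density of the image of $a|w|\,dz$ under this map. Let $\gamma$ be the ratio $a/|w|$, viewed as a function of the direction. We call $(\rho,\gamma)$ the *state* and put $q=\rho-\nu$, so that $\bar f-y=Rq$.

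For $u=Rc$ we have $\int\psi(\theta;x)c(x)\,dx=a|w|\,u(w/|w|)$. The gradient of this expression in $\theta$ is $(|w|u,\ a(u\,w/|w|+\nabla u))$. Squaring and integrating over the neurons gives

$$\bar K=RAR,\qquad Au=\rho(\gamma+\gamma^{-1})u-\nabla\cdot(\rho\gamma\nabla u).$$

Hence the potential $u=R\bar c$ solves

$$(A+\mu D)u=q.\tag{2}$$

This equation also defines the step when $\mu=0$. Set

$$V=(1-\eta\gamma u)x-\eta\gamma\nabla u,\qquad M=V/|V|,\qquad G=(1-\eta u/\gamma)|V|.$$

A neuron in direction $x$ moves to direction $M(x)$, and its mass $a|w|$ is multiplied by $G(x)$. If $M$ is a diffeomorphism and $G>0$, the next state is regular and

$$\rho_+\circ M=\frac{\rho\,G}{|\det dM|},\qquad \gamma_+\circ M=\frac{\gamma-\eta u}{|V|}.\tag{3}$$

The loss of a derivative is visible in these formulas. The operator $A$ contains $\nabla\rho$, so for $\mu=0$ the Hessian of $u$ is as rough as $\nabla\rho$. That Hessian enters $\rho_+$ through $\det dM$.

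### 3.2. Scheduled Gradient Adjustment

Partition $\mathbb S$ into $n$ cells of equal measure and diameter at most $h$. Cell $j$ holds a group of $p$ arbitrary data points $x_1^j,\dots,x_p^j$, and $N=np$. Let $X_i=\{x_i^j\}_{j=1}^n$, and let $r_t^i$ be the residual on $X_i$. At each step, IGA forms a set $X_e$ with one point from every group and performs

$$\tilde K_e=\frac mn\nabla_\Theta f(X_e;\Theta_t)^\top\nabla_\Theta f(X_e;\Theta_t),\qquad\tilde S_e=(\tilde K_e+\mu_tI)^{-1},$$

$$\Theta_{t+1}=\Theta_t-\frac{\eta_tm}{N}\sum_{i=1}^p\nabla_\Theta f(X_i;\Theta_t)\,\tilde S_e\,r_t^i.\tag{4}$$

This is the update of Shi et al. (2025), rescaled, with the eigenvalue transformation $\lambda\mapsto\lambda/(\lambda+\mu_t)$. Eigenvalues above $\mu_t$ are balanced. They correspond to frequencies up to order

$$L=\mu_t^{-1/(d+1)}.$$

The case $p=1$ is adjustment by the full eNTK.

> **Algorithm 1 (Scheduled IGA).** The inputs are $\mu,\eta,\tau,\epsilon_0$ and the accuracy $\epsilon$.
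>
> 1. Perform $T_0=\lceil\tau/\eta\rceil$ steps of (4) with $\eta_t=\eta$ and $\mu_t=\mu$.
> 2. For $j=0,1,\dots$, as long as $\epsilon_j>\epsilon$, perform one step of (4) with $\eta_t=1$ and $\mu_t=\epsilon_j$, and set $\epsilon_{j+1}=\epsilon_j^{3/2}$.

### 3.3. Theoretical Analysis

Formal versions and proofs of the following results are in Appendix A.

**Theorem 3.1** (informal). *For every $d$ and $\Lambda$, the inputs $\mu,\eta,\tau,\epsilon_0$ can be chosen so that the following holds. If $m\gtrsim\epsilon^{-9}$ and $h\lesssim\epsilon^9$, then for any $y\in\mathcal F_\Lambda$, with high probability, Algorithm 1 reaches $L^2$ error $\epsilon$ in at most $C+3\log\log(1/\epsilon)$ steps.*

The error is measured on the whole sphere. The kernel changes substantially during training, because $\rho$ travels from $1$ to $\nu$ and the ratio $\max\nu/\min\nu$ is arbitrary.

The next two results show why the balanced range should start small and then grow.

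**Theorem 3.2** (informal). *Let $d=1$. Fix $k\ge2$ and any learning rates in $(0,1)$. There are smooth signals, arbitrarily close to the initial output in $C^k$, on which IGA with sufficiently small damping has arbitrarily large error after $k+3$ steps. With the kernel frozen at initialization, the error at that step is arbitrarily small.*

**Proposition 3.3** (informal). *Suppose that the damping is bounded below and that the error never doubles. Then the ideal iteration needs $\epsilon^{-c}$ steps to reach error $\epsilon$ on some signals in $\mathcal F_2$.*

Theorem 3.2 does not contradict the equivalence theorem of Shi et al., which uses the $1/\sqrt m$ scaling and a fixed data set. It shows that the equivalence does not extend to feature learning.

### 3.4. Implementation Details

**Sampling strategy.** The theorems allow every $p$ and every rule for choosing $X_e$, including the largest-residual rule of Shi et al. Partitions with $h=O(n^{-1/d})$ exist (Leopardi, 2006). The size of $\tilde K_e$ is therefore polynomial in $1/\epsilon$ and independent of $p$.

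**Construction strategy.** The schedule is designed to satisfy

$$\eta_t\,L^2\,\|q_t\|_{d+1}^2\lesssim1.\tag{5}$$

This condition comes from Lemma A.5. It permits more balancing, or larger steps, as the residual falls. Our transformation is a smooth version of the hard rule $\min(1,\lambda/\mu_t)$, and the two differ by a factor of at most two.

## 4. Analysis on Simple Function Approximation

We describe the example behind Theorem 3.2. On the circle, let $\nu$ be a constant plus a small sine wave, and add a tiny term whose $(k+1)$-st derivative has a narrow spike.

The sine wave sets the neurons in motion. Their velocity is a flux divided by their density, and the flux is smoother than the density. An irregularity in $\rho$ therefore passes directly into the velocity. The next density depends on the derivative of that velocity, so the spike descends by one derivative per step.

After $k+1$ steps the density almost has a jump. The following step pulls the neurons apart there and opens an almost empty interval. Balancing then forces the few remaining neurons to fit the signal on that whole interval, and their weights explode.

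A continuous-time analysis cannot detect this failure. The undamped flow has $\gamma=1$ and $\partial_t\rho=-q$, so it converges along $\rho_t=\nu+e^{-t}(1-\nu)$.

## 5. Conclusion

Once features move, the number of balanced eigenvalues controls stability as well as speed. Balancing everything from the start can make the loss explode, while a growing range removes spectral bias at a doubly exponential rate.

Our results concern two-layer networks, smooth signals, a balanced positive initialization and the smooth balancing rule. The constants are not explicit and the exponents are not optimized. Deep networks, output weights of both signs, Adam and the sharpness of (5) remain open.

# Appendix

## A. Theoretical Analysis

We fix the framework in A.1 and prove six lemmas in A.2. The main results are then stated formally and proved in A.3–A.5.

### A.1. Analysis framework

Scalar functions in Lemmas A.1–A.5 are smooth and even. Besides Sobolev embedding and interpolation, we use three standard facts.

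**(F1) Spectrum of $R$** (Bach, 2017, Appendix D). On spherical harmonics of even degree $k$, the operator $R$ has eigenvalue $R_k$, where $0<R_0\le\frac12$ and $R_{k+2}=-\frac{k-1}{k+d+2}R_k$. Consequently $D_k=R_k^{-2}$ satisfies

$$D_k\asymp(1+k)^{d+3},\qquad |D_k-D_{k'}|\le C|k-k'|(1+k+k')^{d+2}.$$

**(F2) Rotation fields.** Let $Z$ range over the fields $x_i\partial_j-x_j\partial_i$ with $i<j$. They are skew-adjoint, preserve parity and commute with $D$. They satisfy

$$\sum_Z(Zg)(Z\phi)=\nabla g\cdot\nabla\phi,\qquad Z\nabla\cdot(g\nabla\phi)=\nabla\cdot(Zg\,\nabla\phi)+\nabla\cdot(g\nabla Z\phi).$$

For integers $j\ge0$ we take $\langle g,\phi\rangle_j=\sum_{|I|\le j}\langle Z^Ig,Z^I\phi\rangle$, where $Z^I$ is a word of length $|I|$ in these fields.

**(F3) Moser inequalities** (Taylor, 2011, Chapter 13, §3). If $|I_1|+\dots+|I_r|\le j$, then

$$\|Z^{I_1}g_1\cdots Z^{I_r}g_r\|_0\le C\sum_i\|g_i\|_j\prod_{i'\ne i}\|g_{i'}\|_\infty.$$

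If $H$ is smooth and $H(x,0)=0$, then $\|H(\cdot,g)\|_j\le C\|g\|_j$, with $C$ depending on $H$, $j$ and $\|g\|_\infty$.

Put $s_0=3d+10$, so that $s=16s_0+1$. Given $y=R\nu\in\mathcal F_\Lambda$, call a regular state *admissible* if

$$\rho\ge\frac1{2\Lambda},\qquad\gamma\ge\frac12,\qquad\|\rho\|_{s_0}\le\Lambda+1,\qquad\|\gamma\|_{s_0+1}\le2.$$

Admissible states are bounded in $C^{2d+10}$. We write

$$P=A+\mu D,\qquad\mathcal V=\gamma\nabla u\cdot\nabla,\qquad\omega=\|q\|_{d+1},$$

$$\Gamma=\|\gamma-1\|_\infty+\|\nabla\gamma\|_\infty,\qquad Y_\ell=\big(\|\rho\|_\ell^2+\|\gamma\|_{\ell+1}^2\big)^{1/2}.$$

Unless stated otherwise, constants depend only on $d$ and $\Lambda$. In particular they do not depend on $\mu$ or $\eta$.

### A.2. Basic Lemmas

Lemmas A.1–A.4 lead to the one-step estimate of Lemma A.5. Lemma A.6 compares IGA with the ideal iteration.

**Lemma A.1.** *For $|j|\le2$, we have $\|[D,b]\phi\|_j\le C\|b\|_{2d+7}\|\phi\|_{j+d+2}$.*

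*Proof.* Let $\Pi_k$ project onto degree $k$, and put $i=1+|k-k'|$. Harmonics of $b$ of degree below $|k-k'|$ do not contribute to $\Pi_kb\Pi_{k'}$. Since $H^d\subset L^\infty$, this operator has norm at most $Ci^{-d-7}\|b\|_{2d+7}$ on $L^2$.

The corresponding block of $[D,b]$ is $(D_k-D_{k'})\Pi_kb\Pi_{k'}$. By (F1) and $i^{-1}\le(1+k)/(1+k')\le i$, its norm from $H^{j+d+2}$ to $H^j$ is at most $Ci^{d+5}i^{-d-7}\|b\|_{2d+7}$. Schur's test completes the proof. ∎

**Lemma A.2.** *Let $j\ge1$ be an integer, and let $M:\mathbb S\to\mathbb S$ be smooth with $\|M-\mathrm{id}\|_{C^1}$ sufficiently small. Then $M$ is a diffeomorphism, and*

$$\|g\circ M^{-1}\|_j\le\big(1+C_j\|M-\mathrm{id}\|_{C^1}\big)\|g\|_j+C_j\|M-\mathrm{id}\|_j\|\nabla g\|_\infty.$$

*Proof.* Diffeomorphisms form an open set in $C^1$. By the chain rule and (F2),

$$\big(Z(g\circ M^{-1})\big)\circ M=Zg+\sum_{Z'}b_{ZZ'}Z'g.$$

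The coefficients $b$ are smooth functions of $x$, of $M-\mathrm{id}$ and of its first derivatives, and they vanish at the identity. Thus $\|b\|_\infty\le C\|M-\mathrm{id}\|_{C^1}$ and $\|b\|_{j-1}\le C\|M-\mathrm{id}\|_j$.

Iterate this identity. For $|I|\le j$, the difference $(Z^I(g\circ M^{-1}))\circ M-Z^Ig$ is a sum of products with one factor $Z'g$ and at least one factor $b$. These factors carry at most $j-1$ further derivatives in total. Apply (F3), and change variables using $\det dM=1+O(\|M-\mathrm{id}\|_{C^1})$. ∎

**Lemma A.3.** *For a regular state, $\mu\in[0,1]$ and an integer $j\ge-1$,*

$$\|\phi\|_{j+2}+\mu\|\phi\|_{j+d+3}\le C\|P\phi\|_j.\tag{6}$$

*Here $C$ depends only on $d$, $j$, and the lower bounds and $C^{j+1}$ norms of $\rho$ and $\gamma$. If $\mu>0$, then also*

$$\|\phi\|_2\le CL\|P\phi\|_{-1}.\tag{7}$$

*Proof.* Pairing $P\phi$ with $\phi$ gives $\|\phi\|_1+\sqrt\mu\,\|\phi\|_{(d+3)/2}\le C\|P\phi\|_{-1}$. Interpolation yields (7).

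For $j\ge0$, use $PZ\phi=ZP\phi-[Z,A]\phi$ and $\|[Z,A]\phi\|_{j-1}\le C\|\phi\|_{j+1}$. Induction on $j$ bounds the first term in (6). The identity $\mu D\phi=P\phi-A\phi$ bounds the second. ∎

By the Lax–Milgram theorem and elliptic regularity, (2) has a unique smooth solution. For admissible states, (6) gives

$$\|u\|_{C^3}+\|u\|_{d+3}\le C\omega\le C,\qquad\|u\|_{2d+10}\le C.\tag{8}$$

The next lemma contains the key cancellation. The operator $AP^{-1}\mathcal V$ becomes first order as $\mu\to0$, but its symmetric part stays bounded.

**Lemma A.4.** *For admissible states and $\mu\in[0,1]$, we have $|\langle g,AP^{-1}\mathcal Vg\rangle|\le C\|g\|_0^2$.*

*Proof.* Normalize $\|g\|_0=1$ and let $\phi=P^{-1}g$. By (6), $\|\phi\|_2+\mu\|\phi\|_{d+3}\le C$, and $AP^{-1}$ is bounded on $L^2$.

Write $\mathcal V$ and $\mathcal B=A\mathcal V$ as sums of terms $b_IZ^I$. By (8), the coefficients $b_I$ are bounded in $H^{2d+7}$. Lemma A.1 therefore gives

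$$\|[D,\mathcal V]\phi\|_0+\|[D,\mathcal B]\phi\|_{-2}\le C\|\phi\|_{d+3}.$$

Since $[A,\mathcal V]$ has order two, it follows that $\|[\mathcal V,P]\phi\|_0\le C$. From $P^{-1}\mathcal Vg=\mathcal V\phi+P^{-1}[\mathcal V,P]\phi$ we obtain

$$\langle g,AP^{-1}\mathcal Vg\rangle=\langle A\phi,\mathcal B\phi\rangle+\mu\langle D\phi,\mathcal B\phi\rangle+O(1).$$

The first term equals $\langle A\phi,\mathcal VA\phi\rangle+\langle A\phi,[A,\mathcal V]\phi\rangle$. It is $O(1)$, because $\mathcal V+\mathcal V^*$ is multiplication by a bounded function. For the second term, note that $\mathcal B+\mathcal B^*$ has order two. Hence

$$2\langle D\phi,\mathcal B\phi\rangle=\langle\phi,[D,\mathcal B]\phi\rangle+\langle(\mathcal B+\mathcal B^*)\phi,D\phi\rangle=O(\|\phi\|_2\|\phi\|_{d+3}).$$

After multiplication by $\mu$, this is $O(1)$ as well. ∎

**Lemma A.5.** *There is $c_0>0$ with the following property. Let the state be admissible, let $\eta,\mu\in(0,1]$, and suppose that $\eta\omega\le c_0$. Then the next state is regular, and for $\ell\in\{s-1,s\}$,*

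$$\|q_+-(1-\eta)q\|_0\le C\eta(\mu+\eta\omega)\omega,\tag{9}$$

$$\Gamma_+\le(1+C\eta)\Gamma+C\eta^2\omega^2,\qquad\|\gamma_+-\gamma\|_0\le C\eta\omega,\tag{10}$$

$$(Y_\ell)_+\le\big[1+C\eta\,(1+\eta L^2\omega^2+L\omega\Gamma)\big]\,Y_\ell.\tag{11}$$

*Proof.* Write $Y=Y_\ell$. Since $Y\ge\frac12$, we have $\|q\|_\ell\le CY$.

*Step 1: expansion.* By (8), $\|M-\mathrm{id}\|_{C^1}+\|G-1\|_\infty\le C\eta\omega$. The next state is therefore regular if $c_0$ is small. Taylor expansion of (3) gives

$$\rho_+\circ M=\rho+\eta W+\mathcal N_1,\qquad\gamma_+\circ M=\gamma+\eta(\gamma^2-1)u+\mathcal N_2,\tag{12}$$

$$W=\rho\big(\nabla\cdot(\gamma\nabla u)-(\gamma+\gamma^{-1})u\big)=-Au-\mathcal V\rho.$$

The remainder $\mathcal N_1$ is a quadratic form in $\eta(u,Zu,ZZ'u)$. Its coefficients are smooth functions of these variables and of $(x,\rho,\gamma,Z\gamma)$. Likewise, $\mathcal N_2$ is a quadratic form in $\eta(u,Zu)$, with coefficients smooth in these variables and $\gamma$.

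*Step 2: low norms.* We have $M^{-1}(x)=x+\eta\gamma\nabla u+O(\eta^2\omega^2)$ and $\|W\|_{C^1}\le C\omega$. Composing (12) with $M^{-1}$ gives, uniformly on $\mathbb S$,

$$\rho_+=\rho-\eta Au+O(\eta^2\omega^2).$$

Since $Au=q-\mu Du$ and $\|Du\|_0\le C\omega$, this proves (9). The second identity in (12), together with $\|\mathcal N_2\|_{C^1}\le C\eta^2\omega^2$, proves (10).

*Step 3: high norms of the potential.* Apply $Z^I$ to (2), with $|I|=i\le\ell$. We claim that

$$PZ^Iu=\mathcal VZ^I\rho+E_I,\qquad\|E_I\|_0\le C(Y+\|u\|_{i+1}).\tag{13}$$

This is clear for $i=0$. For $i\ge1$, put $\sigma=\rho\gamma$ and expand by (F2). The only term with $i+1$ derivatives on $\sigma$ is $\nabla u\cdot\nabla Z^I\sigma$. By (F3), it differs from $\mathcal VZ^I\rho$ by $O(Y)$ in $L^2$.

Every other term in the commutator of $Z^I$ with $\nabla\cdot(\sigma\nabla\,\cdot\,)$ is a product of derivatives of $Z\sigma$ and $Z'Z''u$, of total order $i-1$. By (F3), these terms are $O(Y+\|u\|_{i+1})$. So are $Z^Iq$ and the terms from the zeroth-order part of $A$. This proves (13).

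Using (13) for $i\le\ell-1$ and (6) with $j=0$, we get $\|u\|_{\ell+1}\le C(Y+\|u\|_\ell)$. Interpolation absorbs the last term, so

$$\|u\|_{\ell+1}\le CY.\tag{14}$$

Thus $\|E_I\|_0\le CY$ for all $i\le\ell$. Also $\|\mathcal VZ^I\rho\|_{-1}\le C\omega Y$. Applying (7) to the first term of (13) and (6) to the second gives

$$\|u\|_{\ell+2}\le C(1+L\omega)Y.\tag{15}$$

*Step 4: high norms of the state.* By (F3) and (14), both $Z^IW$ and $-AZ^Iu$ equal $\sigma\Delta Z^Iu$ up to $O(Y)$ in $L^2$. Hence $\|W\|_\ell\le C(1+L\omega)Y$. Moreover, (13) and Lemma A.4 give

$$\langle\rho,W\rangle_\ell=-\sum_{|I|\le\ell}\langle Z^I\rho,AP^{-1}\mathcal VZ^I\rho\rangle+O(Y^2)=O(Y^2).$$

Therefore

$$\|\rho+\eta W\|_\ell^2\le\|\rho\|_\ell^2+C(\eta+\eta^2L^2\omega^2)Y^2.$$

For the remaining terms of (12), we use (F3), (14) and (15):

$$\|(\gamma^2-1)u\|_{\ell+1}\le CY,\qquad\|\mathcal N_1\|_\ell+\|\mathcal N_2\|_{\ell+1}\le C\eta^2\omega(1+L\omega)Y.$$

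So the pair $(\rho_+\circ M,\gamma_+\circ M)$ has norm at most $(1+C\eta+C\eta^2L^2\omega^2)Y$ in $H^\ell\times H^{\ell+1}$.

It remains to compose with $M^{-1}$. Apply Lemma A.2 to each component, using

$$\|M-\mathrm{id}\|_\ell\le C\eta Y,\qquad\|\nabla(\rho_+\circ M)\|_\infty\le C,$$

$$\|M-\mathrm{id}\|_{\ell+1}\le C\eta(1+L\omega)Y,\qquad\|\nabla(\gamma_+\circ M)\|_\infty\le C(\Gamma+\eta^2\omega^2).$$

Since $L\ge1$ and $\omega,\Gamma\le C$, this gives (11). ∎

**Lemma A.6.** *Let $\eta_t,\mu_t\in(0,1]$, $\beta\in(0,1)$ and $\|\nu\|_\infty\le B$. Suppose that for every $t<T$ the ideal state is regular, with*

$$B^{-1}\le a,|w|\le B,\qquad\rho\le B,\qquad\|u\|_{d+3}\le B.$$

*There is $C_1=C_1(d,B)\ge1$ with the following property. Define*

$$\xi_0=\sqrt{(T+1)/(\beta m)}+\sqrt h,\qquad\xi_{t+1}=C_1\xi_t/\mu_t.$$

*If $\xi_T\le1/(2B)$, then with probability at least $1-\beta$ the iterates of (4) satisfy $\|f(\cdot;\Theta_T)-\bar f_T\|_0\le C_1\xi_T$. The same holds if both iterations always use the kernel of the initial weights.*

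*Proof.* Constants here depend on $d$ and $B$. At each time $t$, the ideal neurons $\bar\theta_l=\bar\theta_t(z_l)$ are independent and bounded. Consider the averages over $l$ of

$$\psi(\bar\theta_l;x),\qquad\nabla_\theta\psi(\bar\theta_l;x)^\top\nabla_\theta\psi(\bar\theta_l;x'),\qquad\mathbf 1\{|\bar w_l^\top x|\le\xi_t\}.$$

The squared $L^2$ distance of each average from its mean has expectation at most $C/m$. By Markov's inequality, with probability at least $1-\beta$ all these distances are at most $C\xi_0$ for all $t\le T$. We work on this event, which does not involve the data.

Call the third average $\chi(x)$. For $t<T$, the ideal directions have density at most $B^3$. Hence $\mathbb E\chi(x)\le C\xi_t$, and so $\|\chi\|_0\le C\xi_t$.

We prove by induction that $\max_l|\theta_l-\bar\theta_l|\le\xi_t$ at time $t$. This holds at $t=0$. Assume it at some $t<T$.

Let $Q_i$ replace a function, on each cell, by its value at the point of $X_i$ in that cell. Define $Q_e$ in the same way from $X_e$. The function $J_l=\nabla_\theta\psi(\theta_l;\cdot)$ is bounded, and it is Lipschitz on each side of a great sphere. The cells straddling that sphere have total measure $O(h)$. Thus

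$$\|Q_iJ_l-J_l\|_0+\|Q_eJ_l-J_l\|_0\le C\sqrt h.$$

The residual $r=f(\cdot;\Theta_t)-y$ is Lipschitz, so $\|Q_ir-\bar r\|_0\le C\xi_t$, where $\bar r=\bar f_t-y$.

Identify $\tilde K_e$ with the positive semidefinite integral operator whose kernel is $\frac1m\sum_lQ_eJ_l(x)^\top Q_eJ_l(x')$. Removing $Q_e$ changes this kernel by $O(\sqrt h)$ in $L^2$. Replacing $\theta_l$ by $\bar\theta_l$ then changes it pointwise by at most $C(\xi_t+\chi(x)+\chi(x'))$. Therefore $\|\tilde K_e-\bar K_t\|_{\rm op}\le C\xi_t$.

Put $c^i=(\tilde K_e+\mu_t)^{-1}Q_ir$. By (1),

$$c^i-\bar c_t=(\tilde K_e+\mu_t)^{-1}\big[Q_ir-\bar r-(\tilde K_e-\bar K_t)\bar c_t\big].$$

Since $\|\bar c_t\|_0=\|R^{-1}u\|_0\le C$, we get $\|c^i-\bar c_t\|_0\le C\xi_t/\mu_t$.

Update (4) subtracts $\frac{\eta_t}p\sum_i\langle Q_iJ_l,c^i\rangle$ from $\theta_l$. Up to an error $C\xi_t/\mu_t$, this equals $\eta_t\langle J_l,\bar c_t\rangle$. The vector $\langle J_l,\bar c_t\rangle$ is the gradient of $a|w|u(w/|w|)$ at $\theta_l$. Because $\|u\|_{C^2}\le C$ and $|w|\ge1/(2B)$ between $\theta_l$ and $\bar\theta_l$, it differs from the gradient at $\bar\theta_l$ by at most $C\xi_t$. This closes the induction if $C_1$ is large.

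The output bound follows from the first average at time $T$. For the frozen kernel, use the kernel estimate from $t=0$ at every step. ∎

### A.3. Proof of Theorem 3.1

**Theorem A.7** (formal version of Theorem 3.1). *For every $d\ge1$ and $\Lambda\ge1$ there are $\epsilon_0,\tau,\mu_*>0$ with the following property. Fix $0<\mu\le\mu_*$ and $0<\eta\le\mu^{2/(d+1)}$. There is $C_2=C_2(d,\Lambda,\mu,\eta)$ such that, whenever $y\in\mathcal F_\Lambda$, $\epsilon\in(0,\frac13)$, $\beta\in(0,1)$ and*

$$m\ge C_2\,\epsilon^{-9}/\beta,\qquad h\le\epsilon^9/C_2,$$

*Algorithm 1 stops after $T\le C_2+3\log\log(1/\epsilon)$ steps, and*

$$\mathbb P\big(\|f(\cdot;\Theta_T)-y\|_0\le\epsilon\big)\ge1-\beta.$$

*Proof.* We first analyze the ideal iteration. Choose $\delta_0\in(0,1)$ so that a regular state is admissible whenever it lies within $\delta_0$, in $H^{s_0}\times H^{s_0+1}$, of the segment

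$$\{(\nu+\lambda(1-\nu),\,1):0\le\lambda\le1\}.$$

We treat the second stage first, because it determines $\epsilon_0$.

*Second stage.* We claim that, for sufficiently small $\epsilon_0\le1/(\Lambda+2)$, the following conditions pass from index $j$ to index $j+1$:

$$\|q\|_0\le\epsilon_j,\qquad Y_{s-1}\le\epsilon_j^{-1},\qquad\|\gamma-1\|_{s_0+1}\le\frac{\delta_0}2+\sum_{i<j}\epsilon_i^{1/2}.\tag{16}$$

Since $s-1=16s_0$, interpolation gives $\omega\le\|q\|_{s_0}\le C\epsilon_j^{7/8}$. For small $\epsilon_0$, the state is therefore admissible and $\omega\le c_0$. Also $L\le\epsilon_j^{-1/2}$, so $L\omega\le1$. Lemma A.5 with learning rate $1$ and damping $\epsilon_j$ gives

$$\|q_+\|_0\le C\epsilon_j^{7/4}\le\epsilon_{j+1},\qquad(Y_{s-1})_+\le C\epsilon_j^{-1}\le\epsilon_{j+1}^{-1}.$$

Finally, $\gamma_+-\gamma$ is $O(\epsilon_j^{7/8})$ in $L^2$ and $O(\epsilon_j^{-1})$ in $H^s$. As $s_0+1\le s/8$, interpolation gives

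$$\|\gamma_+-\gamma\|_{s_0+1}\le C\epsilon_j^{49/64-1/8}\le\epsilon_j^{1/2}.$$

This proves the claim. Fix such an $\epsilon_0$.

*First stage.* Choose $\tau$ with $(\Lambda+1)e^{-\tau}\le\epsilon_0/2$, and put $e_t=q_t-(1-\eta)^tq_0$. Our hypothesis on $\eta$ says that $\eta L^2\le1$. The initial state is admissible.

Suppose that all states before time $t\le T_0$ are admissible. Lemma A.5 applies to them once $\mu_*$ is small. Since $\eta t\le\tau+1$, iterating (10) gives $\Gamma\le C\eta$ up to time $t$. Hence $L\Gamma\le C$, and iterating (11) gives $Y_s\le C$. By (9), $\|e_t\|_0\le C(\mu+\eta)$. Interpolation now yields

$$\|e_t\|_{s-1}+\|\gamma_t-1\|_s\le C(\mu+\eta)^{1/(s+1)}.$$

The constant depends on $\tau$, which is already fixed, but not on $\mu$ or $\eta$. Choose $\mu_*$ so that the right side is at most $\frac12\min(\delta_0,\epsilon_0)$. Then state $t$ is admissible, and the induction continues to $T_0$.

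At time $T_0$ we have $\|q\|_0\le\epsilon_0$, $Y_{s-1}\le\Lambda+2$ and $\|\gamma-1\|_{s_0+1}\le\delta_0/2$. Thus (16) holds for $j=0$, and so for every $j$.

*Number of steps.* Let $J$ be the first index with $\epsilon_J\le\epsilon$. Then $J\le1+3\log\log(1/\epsilon)$ and $T=T_0+J$. By (F1) and (16), $\|\bar f_T-y\|_0\le\epsilon/2$.

*Finite width and data.* Each step multiplies $a$ and $|w|$ by $1+O(\eta_t\omega_t)$, and $\sum_t\eta_t\omega_t\le C$. Together with (8), this verifies the hypotheses of Lemma A.6 with $B=B(d,\Lambda)$. Moreover,

$$\prod_{j<J}\epsilon_j^{-1}=(\epsilon_0/\epsilon_J)^2\le\epsilon^{-3},$$

because $\epsilon_J>\epsilon^{3/2}$ when $J\ge1$. Therefore

$$C_1\xi_T\le C_1^{T+1}\mu^{-T_0}\epsilon^{-3}\sqrt{T+1}\,\big((\beta m)^{-1/2}+h^{1/2}\big).$$

The factor $C_1^{T+1}\mu^{-T_0}\sqrt{T+1}$ is polylogarithmic in $1/\epsilon$. It is thus at most $C'\epsilon^{-1/2}$, with $C'=C'(d,\Lambda,\mu,\eta)$. Hence $C_1\xi_T\le2C'\epsilon/\sqrt{C_2}$. For large $C_2$ this is below both $\epsilon/2$ and $1/(2B)$, and Lemma A.6 completes the proof. ∎

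### A.4. Proof of Theorem 3.2

**Theorem A.8** (formal version of Theorem 3.2). *Let $d=1$, $k\ge2$, $\delta\in(0,1)$ and $\eta_0,\dots,\eta_{k+2}\in(0,1)$. There are a smooth even $\nu\ge\frac12$ with $\|\nu-1\|_{C^k}\le\delta$ and a number $\bar\mu>0$ with the following property. Take $y=R\nu$ and any dampings $\mu_t\in(0,\bar\mu]$. As $m\to\infty$ and $h\to0$, with probability tending to one:*

1. *The iterates of (4) satisfy $\|f(\cdot;\Theta_{k+3})-y\|_0\ge1/\delta$.*
2. *If $\tilde K_e$ is always computed at $\Theta_0$, then $\|f(\cdot;\Theta_{k+3})-y\|_0\le\delta$.*

*Proof.* Let $x$ denote the angle, so that even functions are $\pi$-periodic. Steps 1–4 concern the ideal iteration with $\mu=0$. In terms of the flux $\Phi=\rho\gamma u'$, equations (2) and (3) read

$$u'=\frac\Phi{\rho\gamma},\qquad\Phi'=\rho(\gamma+\gamma^{-1})u-q,\tag{17}$$

$$M=x-\arctan\frac{\eta\Phi}{\rho(1-\eta\gamma u)},\qquad\rho_+\circ M=\frac{\rho G}{M'}.\tag{18}$$

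Near $(1,1,0,0)$, the quantities $M-x$, $G-1$ and $\gamma_+\circ M-1$ are smooth functions of $(\rho,\gamma,u,\Phi)$ that vanish at that point.

Let $0<\zeta\le\alpha$ be small. Let $b\ge0$ be a smooth $\pi$-periodic bump, supported in $[-\zeta,\zeta]$ modulo $\pi$, with integral one over a period. Let $\phi$ be the periodic function of mean zero with $\phi^{(k+1)}=b-1/\pi$. Set

$$\nu=1+\alpha\sin2x-\alpha^2\phi.$$

All $O(\cdot)$ bounds below are uniform in $x$, $\alpha$ and $\zeta$. In particular, $\|\nu-1\|_{C^k}=O(\alpha)$. We fix $\alpha$ sufficiently small and then let $\zeta\to0$.

Call a nonnegative periodic function a *spike* if it has the following two properties.

- Modulo $\pi$, it is supported in an interval of length $O(\zeta)$ within distance $O(\alpha)$ of $0$.
- Its integral has a positive lower bound that may depend on $\alpha$ but not on $\zeta$.

Put $\lambda_t=\prod_{i<t}(1-\eta_i)>0$ and $j=k+1-t$. We show by induction that, for $1\le t\le k+1$, state $t$ is regular and

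$$\begin{gathered}\|\rho-1\|_{C^j}+\|\gamma-1\|_{C^{j+1}}=O(\alpha),\qquad\rho^{(j+1)}=-\text{spike}+O(\alpha),\\ q=-\alpha\lambda_t\sin2x+O(\alpha^2).\end{gathered}\tag{19}$$

*Step 1: the spike passes to the motion.* We show that, at $t=0$ and at any time where (19) holds,

$$\|(\rho-1,\gamma-1,\Phi)\|_{C^j}+\|u\|_{C^{j+1}}=O(\alpha),\qquad(M-x)^{(j+1)}=\text{spike}+O(\alpha).\tag{20}$$

At $t=0$ we have $\rho=\gamma=1$ and $j=k+1$. By (17), $\|u\|_{C^{k+2}}=O(\alpha)$ and $\Phi^{(k+2)}=-\alpha^2b+O(\alpha)$. Since $\partial M/\partial\Phi=-\eta_0+O(\alpha)$, this gives (20).

Now assume (19). By (6) with $j=-1$ and Sobolev embedding, $u=O(\alpha)$. The flux vanishes at a maximum of $u$, so (17) gives $\Phi=O(\alpha)$. Differentiating (17) repeatedly gives $\|(u,\Phi)\|_{C^{j+1}}=O(\alpha)$. Furthermore,

$$u'=\Phi+O(\alpha^2),\qquad\Phi'=2u+\alpha\lambda_t\sin2x+O(\alpha^2).$$

The constant-coefficient system has eigenvalues $\pm\sqrt2$, so its periodic solution operator is bounded on $C^0$. Hence

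$$\Phi=-\tfrac13\alpha\lambda_t\cos2x+O(\alpha^2).$$

By (18), $\partial M/\partial\rho\le-c\alpha$ on the support of the spike. The chain rule gives

$$(M-x)^{(j+1)}=\frac{\partial M}{\partial\rho}\,\rho^{(j+1)}+O(\alpha),$$

which proves (20).

*Step 2: one derivative is lost.* Suppose that (20) holds with $j\ge1$. Then $\|M-x\|_{C^j}=O(\alpha)$, so the next state is regular. By (3),

$$\|\rho_+-1\|_{C^{j-1}}+\|\gamma_+-1\|_{C^j}=O(\alpha).$$

Differentiating the second identity in (18) $j$ times gives

$$\rho_+^{(j)}\circ M=-\frac{\rho G}{(M')^{j+2}}\,M^{(j+1)}+O(\alpha).$$

Thus $\rho_+^{(j)}=-\text{spike}+O(\alpha)$.

By (12), $\rho_+\circ M=\rho-\eta q+O(\alpha^2)$. Both $M-x$ and $(\rho-\eta q)'$ are $O(\alpha)$, so $q_+=(1-\eta)q+O(\alpha^2)$. This proves (19) at time $t+1$.

*Step 3: a gap opens.* At $t=k+1$ we have $j=0$, and (20) says that

$$M'=1+\text{spike}+O(\alpha)\ge\tfrac12.$$

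So state $k+2$ is regular, with $\gamma=1+O(\alpha)$. The map $M$ stretches the interval supporting the spike to a length bounded below independently of $\zeta$. It multiplies masses by only $1+O(\alpha)$. At time $k+2$ there is therefore an interval $I$, of length independent of $\zeta$, with

$$\int_I\rho=O(\zeta).\tag{21}$$

*Step 4: the output explodes.* Let $u$ be the potential at time $k+2$. At a maximum of $u$, equation (2) gives $\rho(\gamma+\gamma^{-1})u\le\rho-\nu$. Hence $u\le\frac12$ everywhere. Since $\gamma\in[\frac23,\frac32]$, both $1-\eta u/\gamma$ and $1-\eta\gamma u$ are at least $c|u|$. Therefore

$$\int\bar f_{k+3}=R_0\int\rho G\ge c\int\rho\,(u^2+|u||u'|).\tag{22}$$

Suppose that the last integral stays bounded along some sequence $\zeta\to0$. By (21) and the Cauchy–Schwarz inequality, $\int_I\rho(1+|u|)\to0$. Since $\nu\ge\frac12$, (17) then gives

$$\Phi(x_2)-\Phi(x_1)\ge\tfrac12(x_2-x_1)-o(1)\qquad\text{for }x_1<x_2\text{ in }I.$$

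Consider the sign of $\Phi$ at the midpoint of $I$. Either $\Phi\ge|I|/10$ on the last quarter of $I$, or $\Phi\le-|I|/10$ on the first quarter. Call that quarter $I'$.

On $I'$, the function $u$ is monotone and $\rho|u'|$ is bounded below. The assumed bound on (22) thus bounds $\int_{I'}|u|$. By monotonicity, $u$ is uniformly bounded on the middle third $I''$ of $I'$. On the other hand, by (21) its variation there is

$$\int_{I''}|u'|\ge c\int_{I''}\frac1\rho\ge\frac{c\,|I''|^2}{\int_I\rho}\longrightarrow\infty.$$

This is a contradiction. Hence (22) tends to infinity, and we fix $\zeta$ so that $\int(\bar f_{k+3}-y)\ge3/\delta$.

*Step 5: positive damping and finite width.* The signal is now fixed and smooth, and states $0,\dots,k+2$ are regular. Mark the quantities of the damped iteration with hats. Then

$$\hat u-u=\hat P^{-1}\big(\hat q-q+(A-\hat A)u-\mu Du\big).$$

By (6), this tends to zero in $C^\infty$ when $\mu\to0$ and the damped state tends to the undamped one in $C^\infty$. Induction over the finitely many steps gives $\bar\mu\in(0,1]$ with the following property. For all dampings in $(0,\bar\mu]$, states $0,\dots,k+2$ are regular and the final residual has mean at least $2/\delta$. Lemma A.6 now proves statement 1.

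*Step 6: the frozen kernel.* In this case $u=(2-\partial_x^2+\mu D)^{-1}q$, so $\|u\|_4\le C\|q\|_2$ uniformly in $\mu$. Let

$$U_t=\alpha+\|\rho_t-1\|_2+\|\gamma_t-1\|_3.$$

While $U_t$ is small, (3) and (F3) give

$$\|\rho_+\circ M-1\|_2+\|\gamma_+\circ M-1\|_3+\|M-x\|_3\le CU_t.$$

By Lemma A.2, the next state is regular and $U_{t+1}\le CU_t$. The ideal error at time $k+3$ is thus $O(\alpha)$, uniformly in $\zeta$. It is at most $\delta/2$ if $\alpha$ was chosen small enough. Lemma A.6 proves statement 2. ∎

### A.5. Proof of Proposition 3.3

**Proposition A.9** (formal version of Proposition 3.3). *For every even $k\ge2$ there is $y\in\mathcal F_2$, with initial error $e=\|\bar f_0-y\|_0\asymp k^{-s-(d+3)/2}$, for which the following holds. Run (1) with $\eta_t\in(0,1]$ and $\mu_t\ge\mu>0$. If the error is at most $2e$ before time $T$ and at most $e/2$ at time $T$, then $T\ge c\sqrt\mu\,k$.*

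*Proof.* Let $H$ be a spherical harmonic of degree $k$ with $\|H\|_0=1$. The space of such harmonics has dimension $O(k^{d-1})$. The addition formula, applied to $H$ and $ZH$, therefore gives $\|H\|_{C^1}\le Ck^{(d+1)/2}$.

Take $\nu=1+\alpha H$ with $\alpha=ck^{-s}$ and $c$ small. Then $y\in\mathcal F_2$ and $e=\alpha|R_k|$.

To halve the error, the quantity $\int a|w|H(w/|w|)\,dz$ must change by at least $\alpha/2$. The gradient of its integrand in $\theta$ is at most $C|\theta|k^{(d+1)/2}$. So $\xi=\|\bar\theta_T-\bar\theta_0\|_0$ satisfies $\xi(1+\xi)\ge c\alpha k^{-(d+1)/2}$, which gives $\xi\ge c\alpha k^{-(d+1)/2}$.

On the other hand, for $t<T$,

$$\|\bar\theta_{t+1}-\bar\theta_t\|_0^2=\eta_t^2\langle\bar c_t,\bar K_t\bar c_t\rangle\le\frac{\|\bar f_t-y\|_0^2}{4\mu}\le\frac{e^2}\mu.$$

Hence $\xi\le T\alpha|R_k|/\sqrt\mu$. Since $|R_k|\asymp k^{-(d+3)/2}$, comparing the two bounds gives $T\ge c\sqrt\mu\,k$. ∎
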